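# Calibrated Recommendations for Users with Unknown Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation list is *calibrated* if its mix of genres matches the user's interests. Kleinberg, Ryu and Tardos gave approximation algorithms for calibration when attention decays along the list. Their algorithms take the attention paid to each position as input, but a platform rarely knows how far today's user will read. We ask whether one list can be nearly optimal for *all* decaying attention curves at once.

The answer separates their two models. When every item has a single genre, an apportionment rule achieves $0.678$ times the optimal Hellinger overlap for every curve, which exceeds the $2/3$ they proved for a known curve. No list can guarantee $0.878$. When items are mixtures of $m$ genres, no constant is possible. The best guarantee is $\Theta(m^{-1/4})$, and the greedy order that ignores attention attains it. In terms of the list length $k$ the loss is polylogarithmic, and here we give an algorithm that is asymptotically better than the greedy order.

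## 1 Introduction

A recommender system has to model both what a user wants and how the user reads. A viewing history says a good deal about the first. The second can change between sessions: the same person may glance at three titles in the morning and browse a hundred at night. In either case, the ranking is chosen before the reading starts.

**Calibrated recommendations.** Steck [1] proposed that the genres of the recommended items should follow the distribution of the user's interests. He treated equally weighted positions by greedy submodular maximization. Kleinberg, Ryu and Tardos [2] gave guarantees for decreasing position weights $w_1\ge\dots\ge w_k$. For the Hellinger overlap they obtained a $2/3$-approximation in the *discrete* model, where each item has one genre. They obtained a $(1-1/e)$-approximation in the *distributional* model, where items are mixtures of genres.

**Unknown attention.** Both algorithms need $w$. The discrete guarantee tolerates small multiplicative errors in the weights [2], but a glance and a long browse are not within any bounded factor of each other.

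Every decreasing curve is a mixture of sharp cutoffs, so it may seem enough to make every prefix of the list well calibrated. However, the mixture is taken *inside* a concave function. A competitor who knows $w$ can devote different depths of the list to different genres, and can thereby do far better than a list whose prefixes are each nearly optimal.

**The present work: One list for every attention curve.** We call a list *$\rho$-universal* if, for every decreasing $w$, its overlap is at least $\rho$ times that of the best list designed for $w$. Such a list requires no estimate of attention, and it serves patient and impatient readers simultaneously. We ask how large $\rho$ can be.

**Overview of results.** In the discrete model (Section 4), we give a $0.678$-universal list that depends only on the target distribution. It is a divisor method of apportionment that gives each genre its first position unusually early. The analysis puts a subadditive price on attention and compares what the two lists spend. We also show that no list, even a random one, can guarantee $0.878$.

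In the distributional model (Section 5), the best guarantee for $m$ genres is $\Theta(m^{-1/4})$. The unweighted greedy order achieves $m^{-1/4}/\sqrt{12}$, and no random list can guarantee more than $(2+o(1))m^{-1/4}$. As a function of the length, the greedy order achieves $(\log k)^{-1/2}$, up to a factor $O(\sqrt{\log\log k})$. A different polynomial-time algorithm achieves $\Omega((\log k)^{-1/4})$, and no list can guarantee more than $O((\log k)^{-1/34})$.

All the impossibility results hold regardless of computational power. Thus the two models, which have similar guarantees when attention is known, behave very differently when it is not.

## 2 Related Work

The closest work is [2], whose models and objective we use. Concave functions of position-discounted sums also appear in diversified retrieval [3] and multi-objective ranking [4], with known discounts. In sequential submodular maximization [5], patience is averaged outside the submodular functions. When those functions coincide, a guarantee for every prefix extends to every patience distribution by linearity. We know of no earlier study of calibration for all attention curves simultaneously.

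Our question is an instance of simultaneous optimization. Goel and Meyerson [6] showed that approximating all top-$k$ norms suffices to approximate all symmetric monotone norms; see [7] for recent developments. The analogous reduction to cutoffs fails in our setting (Proposition 10).

The discrete problem resembles *ordinal scheduling*, where only the order of the job sizes is known. This has been studied for makespan on identical machines [8] and for other objectives on two machines [9]. The divisor rule itself is classical [10]. Such rules have been used to diversify search results [11] and as picking sequences in weighted fair division [12]. Our contribution here is the comparison with the informed optimum.

Several proofs adapt known ideas. The telescoping sum in Lemma 2 is modeled on Copson's inequality for exponents below one [13]. The set system in Proposition 8 generalizes one used by Azar et al. [14] against oblivious routing. Section 5.3 uses the doubling scheme of incremental approximation [15], and its balancing step was suggested by Lozanovskii's factorization [16].

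## 3 Problem Statement and Universal Lists

### 3.1 Lists and Attention Curves

There are $m$ genres and a target distribution $p$ over them. Item $i$ has genre distribution $q_i$. An *attention curve* is a nonzero vector $w$ with $w_1\ge\dots\ge w_k\ge0$, and we set $w_j=0$ for $j>k$. The Hellinger overlap of a list $\pi=\pi_1\dots\pi_k$ is
$$G_w(\pi)=\sum_g\sqrt{p(g)\sum_j w_j\,q_{\pi_j}(g)} .$$
In the discrete model, each $q_i$ is a point mass and a list is any sequence of $k$ genres. In the distributional model, a list consists of $k$ distinct items from a given catalog of at least $k$ items. Write $\mathrm{OPT}_w=\max_\pi G_w(\pi)$.

**Definition 1 (Universal list).** A list $\pi$, possibly random, is *$\rho$-universal* if $\mathbb E\,G_w(\pi)\ge\rho\cdot\mathrm{OPT}_w$ for every attention curve $w$.

Scaling $w$ does not affect this inequality, so we do not require the weights to sum to one. We write $\mathrm{ALG}$ for the overlap of the list being analyzed. Running times count arithmetic operations and square roots.

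### 3.2 Prefix Vectors

Let $v_i(g)=p(g)q_i(g)$, $v(S)=\sum_{i\in S}v_i$, and $f(x)=\sum_g\sqrt{x(g)}$. Products, roots and inequalities of vectors are coordinatewise. The *prefix vectors* of $\pi$ are $x_t=v_{\pi_1}+\dots+v_{\pi_t}$. With $\lambda_t=w_t-w_{t+1}\ge0$, we have
$$G_w(\pi)=f\Big(\sum_{t\le k}\lambda_tx_t\Big).\tag{1}$$

We use three facts about $f$ on nonnegative vectors.

* **(F1)** $f$ is monotone and concave, and $f(ax)=\sqrt a\,f(x)$. It has diminishing returns: $f(x+z)-f(x)$ is nonincreasing in $x$. In particular, $f$ is subadditive.
* **(F2)** $f(x)^2+f(y)^2\le f(x+y)^2$. Hence $\sum_{i=1}^sf(z_i)\le\sqrt s\,f(\sum_{i=1}^s z_i)$.
* **(F3)** $f(x)^2\le n\|x\|_1$ if $x$ has at most $n$ nonzero coordinates.

The first part of (F2) is the triangle inequality for the plane vectors $(\sqrt{x(g)},\sqrt{y(g)})$. Its second part and (F3) follow from Cauchy–Schwarz.

## 4 Universal Calibration in the Discrete Genre Model

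### 4.1 The Divisor List

Let $c=1/12$. For every genre $g$ with $p(g)>0$ and every $n\ge1$, create an entry for $g$ at time
$$\frac{n-1+c}{p(g)} .$$
Sort the entries by time, breaking ties arbitrarily. The *divisor list* shows the genres of the first $k$ entries. Since $k$ only determines where the sequence is cut, the rule also applies to a feed of unknown length.

For the analysis, fix $w$. Let $\tau_j$ be the time of the $j$th entry, with $\tau_0=0$. Define $\omega(\tau)=w_j$ for $\tau\in(\tau_{j-1},\tau_j]$. Even when there are ties,
$$\omega(\tau)\ge w_j\ \text{ for }\tau<\tau_j,\qquad \omega(\tau)\le w_j\ \text{ for }\tau>\tau_j.\tag{2}$$
We give an amount $u>0$ of attention the *price*
$$\phi(u)=\frac{u}{\sqrt{H(u)}},\qquad\text{where } H(u)=\int_0^\infty\min\{u,\omega(\tau)\}\,d\tau ,$$
and we set $\phi(0)=0$. Since $\phi(u)/u$ is nonincreasing, $\phi$ is subadditive.

Let $Q_g$ be the total weight that the divisor list gives to $g$, and let
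$$B_g=\int_c^\infty\omega\big(x/p(g)\big)\,dx .$$
We use the constants
$$\alpha=\frac{24}{35},\qquad \kappa=\frac{19\sqrt{19}}{210},\qquad \gamma=\frac1{\sqrt{c(1-c)}}=\frac{12}{\sqrt{11}} .$$

The next lemma bounds what any list can obtain at these prices, and what the divisor list pays.

**Lemma 2.** *For every genre $g$ with $p(g)>0$, we have $B_g\le Q_g$, and:*

*(a) $\sqrt{p(g)\,y}\le\kappa\,\phi(y)+\alpha\sqrt{p(g)B_g}$ for every $y\ge0$;*

*(b) the divisor list $\pi$ satisfies*
$$\sum_{j:\pi_j=g}\phi(w_j)\le\sqrt{p(g)}\,\Big[\gamma\big(\sqrt{Q_g}-\sqrt{B_g}\big)+2\sqrt{B_g}\Big].$$

We first derive the guarantee and then prove the lemma.

**Theorem 3.** *In the discrete model, the divisor list is $0.678$-universal.*

*Proof.* Let $y_g$ be the weight that an optimal list for $w$ gives to $g$. Subadditivity gives $\sum_g\phi(y_g)\le\sum_j\phi(w_j)$. Summing part (a) over the genres and then applying part (b),
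$$\begin{aligned}\mathrm{OPT}_w&\le\kappa\sum_j\phi(w_j)+\alpha\sum_g\sqrt{p(g)B_g}\\&\le\sum_g\sqrt{p(g)}\Big[\kappa\gamma\big(\sqrt{Q_g}-\sqrt{B_g}\big)+(2\kappa+\alpha)\sqrt{B_g}\Big].\end{aligned}$$
Now $\kappa\gamma<1.43<2\kappa+\alpha<1.4745$ and $B_g\le Q_g$. Hence $\mathrm{OPT}_w\le1.4745\sum_g\sqrt{p(g)Q_g}=1.4745\,\mathrm{ALG}$, and $1/1.4745>0.678$. ∎

*Proof of Lemma 2.* Abbreviate $p(g),Q_g,B_g$ to $p,Q,B$, and put $\bar\omega(x)=\omega(x/p)$. A change of variables gives
$$pH(u)=\int_0^\infty\min\{u,\bar\omega(x)\}\,dx.\tag{3}$$
Let $u_1\ge u_2\ge\cdots$ be the weights of the entries for $g$, and let $R_n=\sum_{l\ge n}u_l$. By (2), $\bar\omega\ge u_1$ on $(0,c)$, and
$$u_{n+1}\le\bar\omega\le u_n\quad\text{on }(n-1+c,\;n+c).\tag{4}$$
Integrating (4) shows that $R_2\le B\le R_1=Q$.

**Part (a).** We may assume $y>0$. Put $z=\sqrt{B/y}$. By (3), $pH(y)\le cy+B$, so $\phi(y)\ge\sqrt{py}/\sqrt{c+z^2}$. It therefore suffices to show that
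$$h(z):=(1-\alpha z)\sqrt{c+z^2}\le\kappa\quad\text{for all }z\ge0 .$$
We have
$$h'(z)=-\frac{2\alpha\,(z-\frac1{16})(z-\frac23)}{\sqrt{c+z^2}},$$
so the maximum is at $0$ or at $2/3$. The values there are $\sqrt c<\kappa$ and $\kappa$.

**Part (b).** Zero weights have price zero and can be ignored. If $u_1=0$, both sides vanish, so assume $u_1>0$.

For $n\ge2$, (3) and (4) give $pH(u_n)\ge R_n$. Therefore
$$\frac{\phi(u_n)}{\sqrt p}\le\frac{R_n-R_{n+1}}{\sqrt{R_n}}\le2\big(\sqrt{R_n}-\sqrt{R_{n+1}}\big),$$
and these terms sum to at most $2\sqrt{R_2}$.

For the first entry, $pH(u_1)=cu_1+B$. Write $u_1=(Q-B)+(B-R_2)$, a sum of two nonnegative terms. By Cauchy–Schwarz,
$$\sqrt Q+\sqrt B\le\gamma\sqrt{cQ+(1-c)B}\le\gamma\sqrt{cu_1+B}.$$
Also $\sqrt B+\sqrt{R_2}\le2\sqrt{cu_1+B}$. Hence
$$\frac{\phi(u_1)}{\sqrt p}=\frac{(Q-B)+(B-R_2)}{\sqrt{cu_1+B}}\le\gamma\big(\sqrt Q-\sqrt B\big)+2\big(\sqrt B-\sqrt{R_2}\big).$$
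Adding the two bounds proves (b). ∎

### 4.2 A Limit for All Lists

A sharp cutoff rewards proportional representation. A curve that decays over many scales rewards giving the deep positions to minor genres. No list can fully meet both demands.

**Theorem 4.** *Some instance of the discrete model has no $0.878$-universal list, even among random lists.*

*Proof.* Suppose that every instance has a $\rho$-universal random list. Fix $r\in(0,1)$ and an integer $L$, and let the integer $M$ tend to infinity. There are $L$ classes of genres. Class $i$ has $M^{2i-1}$ equally likely genres, of total probability $P_i\propto r^{-i}$. Let $k=M^{2L}$.

Let $U_j$ be the uniform distribution on the first $M^{2j}$ positions. Let $x_{ij}$ be the expected fraction of these positions that show class $i$. If $j<i$, these positions contain at most a $1/M$ fraction of the genres in class $i$. So for $w=\sum_jW_jU_j$ with fixed $W_j\ge0$, subadditivity, (F3) and Jensen's inequality give
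$$\mathbb E\,G_w(\pi)\le\sum_i\sqrt{P_i\sum_{j\ge i}W_jx_{ij}}+o(1).\tag{5}$$
For $0\le l<L$, put $z_l=\frac1L\sum_{j>l}x_{j-l,\,j}$, so that $\sum_lz_l\le1$.

First take $W_j=1/P_j$ for all $j$. For each $j$, a competitor can spread positions $M^{2j-2}+1,\dots,M^{2j}$ as evenly as possible over class $j$. This gives $\mathrm{OPT}_w\ge L-o(1)$. By (5) and concavity,
$$\rho^2\le\sum_lr^lz_l+o(1).\tag{6}$$

Next take $w=U_j$. Divide the first $M^{2j}$ positions proportionally among the genres of classes $1,\dots,j$. Each receives $\Omega(M)$ positions, so rounding is negligible and $\mathrm{OPT}_w\ge\sqrt{P_1+\dots+P_j}-o(1)$. Then (5) gives
$$\rho\sqrt{1-r^j}\le\sum_{l<j}\sqrt{(1-r)r^l\,x_{j-l,\,j}}+o(1).$$
Average over $j$, and apply concavity, Cauchy–Schwarz and (6):
$$\begin{aligned}\Big(\frac\rho L\sum_j\sqrt{1-r^j}\Big)^2&\le\Big(\sum_l\sqrt{(1-r)r^lz_l}\Big)^2+o(1)\\&\le\Big(\sum_{l\ge0}\frac{(1-r)r^l}{\frac65-r^l}\Big)\Big(\frac65-\rho^2\Big)+o(1).\end{aligned}$$
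Let $M\to\infty$, then $L\to\infty$, then $r\to1$. The left side tends to $\rho^2$, and the last sum tends to $\int_0^1du/(\frac65-u)=\ln6$. Thus
$$\rho^2\le\frac{6\ln6}{5(1+\ln6)}<0.878^2.\qquad∎$$

## 5 Universal Calibration in the Distributional Genre Model

We first analyze the greedy order and then show that its dependence on $m$ is optimal. Finally, we improve its dependence on $k$.

### 5.1 The Unweighted Greedy Order

The *greedy order* repeatedly appends the unused item that most increases $f(v(S))$, where $S$ is the set chosen so far. This is the equal-weights algorithm of [1], applied to the Hellinger overlap. Let $A_t$ be its first $t$ items, or the whole catalog if there are fewer, and let $x_t=v(A_t)$.

**Lemma 5.** *Every $i\notin A_t$ satisfies $f(x_t+v_i)-f(x_t)\le f(x_t)/t$. Every set $O$ satisfies $f(v(O))\le(1+|O|/t)f(x_t)$.*

*Proof.* By diminishing returns and the greedy rule, the gain from $i$ is at most each of the first $t$ gains. These sum to $f(x_t)$. For the second claim, add the items of $O\setminus A_t$ to $A_t$ and use (F1). ∎

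Lemma 5 compares values, but (1) requires a comparison of vectors. The next lemma shows that any competing prefix is dominated by a multiple of the greedy prefix, apart from a remainder of small mass.

**Lemma 6.** *If $1\le T\le t$ and $|O|\le t$, then $v(O)\le(1+T)x_t+e$ for some $e\ge0$ with $\|e\|_1\le2f(x_t)^2/T$.*

*Proof.* For $i\in O\setminus A_t$, let $\delta_i=\sqrt{x_t+v_i}-\sqrt{x_t}$, and let $\delta=\sum_i\delta_i$. Lemma 5 gives $\|\delta_i\|_1\le f(x_t)/t$ and $\|\delta\|_1\le f(x_t)$. Since $v_i=2\sqrt{x_t}\,\delta_i+\delta_i^2$,
$$v(O)\le x_t+2\sqrt{x_t}\,\delta+\sum_i\delta_i^2\le(1+T)x_t+\frac{\delta^2}T+\sum_i\delta_i^2 .$$
The last two terms have $\ell_1$ norm at most $f(x_t)^2/T$ and $f(x_t)^2/t$, respectively. ∎

**Theorem 7.** *The greedy order is $\rho$-universal for*
$$\rho=\max\Big\{\frac1{\sqrt{12}\,m^{1/4}},\ \frac1{3\sqrt{1+\log_2k}}\Big\}.$$

*Proof.* Fix $w$, and let $y_t$ be the prefix vectors of an optimal list. Put
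$$T=\sqrt m,\qquad F_1=f\Big(\sum_{t<T}\lambda_tx_t\Big),\qquad F_2=f\Big(\sum_{t\ge T}\lambda_tx_t\Big).$$
By (F2), $F_1^2+F_2^2\le\mathrm{ALG}^2$.

There are fewer than $T$ indices $t<T$, so Lemma 5 and (F2) give
$$f\Big(\sum_{t<T}\lambda_ty_t\Big)\le2\sum_{t<T}f(\lambda_tx_t)\le2\sqrt T\,F_1 .$$
For $t\ge T$, write $y_t\le(1+T)x_t+e_t$ as in Lemma 6. By (F3) and (F2),
$$f\Big(\sum_{t\ge T}\lambda_te_t\Big)^2\le\frac{2m}T\sum_{t\ge T}f(\lambda_tx_t)^2\le2T\,F_2^2 .$$
Since $1+T\le2T$, subadditivity and Cauchy–Schwarz yield
$$\mathrm{OPT}_w\le\sqrt T\,\big(2F_1+2\sqrt2F_2\big)\le\sqrt{12T}\,\mathrm{ALG}.$$

For the second bound, group the indices into the intervals $I_b=[2^b,2^{b+1})\cap[1,k]$. The optimal prefixes indexed by $I_b$ all lie in one set of at most $2^{b+1}$ items. The corresponding greedy prefixes all contain $A_{2^b}$. So Lemma 5 gives
$$f\Big(\sum_{t\in I_b}\lambda_ty_t\Big)\le3f\Big(\sum_{t\in I_b}\lambda_tx_t\Big).\tag{7}$$
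Sum over the at most $1+\log_2k$ nonempty intervals and apply (F2). ∎

### 5.2 No List Achieves a Constant Factor

We build a catalog in which each depth of the list can usefully serve only a small set of genres. An attention curve activates several depths whose sets overlap heavily. An informed list gives each active depth a genre of its own, while a universal list cannot tell which genre that will be.

**Proposition 8.** *Let $2\le d<n$ and $D\ge1$ be integers, and put*
$$s=n-d+1,\quad \theta=\frac{1+(d-1)/\sqrt s}{\sqrt d},\quad N=n^D,\quad L=\binom nd^D,\quad R=3N^2L .$$
*For every $k\ge R^{2L}$, there is an instance with $N+1$ genres in which every $\rho$-universal random list has*
$$\rho\le\frac{(s\theta)^D+1}{s^D-1}.$$

*Proof.* The target is uniform on the genres $[n]^D$, and there is one further *null* genre of probability zero. A *box* is a product of $D$ subsets of $[n]$, each of size $d$. Enumerate the boxes as $E_1,\dots,E_L$.

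For each $b\in[L]$ and $g\in E_b$, create $R^{2b}$ items of *level* $b$. Each has mass $R^{-b}$ on $g$ and the rest on the null genre. Add $k$ purely null items. We drop the common factor $1/N$ from all vectors $v_i$, which does not change any ratio.

A *core* is a tuple $C=(C^1,\dots,C^D)$ of $(d-1)$-subsets of $[n]$. Each $g\in\prod_i([n]\setminus C^i)$ determines a box $\prod_i(C^i\cup\{g^i\})$, and we call $g$ its *corner*. Let $\mathcal B(C)$ be the set of indices of these $s^D$ boxes. Define the curve $w^C$ by $\lambda_{R^{2b}}=R^{-b}$ for $b\in\mathcal B(C)$, with all other $\lambda_t$ zero.

**The informed list.** For each $b\in\mathcal B(C)$, fill positions $R^{2b-2}+1,\dots,R^{2b}$ with level-$b$ items for the corner of $E_b$. Use null items elsewhere. In (1), each of the $s^D$ distinct corners receives at least $1-R^{-2}$. Hence $\mathrm{OPT}_{w^C}\ge s^D-1$.

**An arbitrary list.** Let $\pi$ have prefix vectors $x_t$. Write $R^{-b}x_{R^{2b}}=\xi_b+\eta_b$, where $\xi_b$ is the contribution of the level-$b$ items. Then $\xi_b$ is supported on $E_b$, and $\|\xi_b\|_1\le1$. Counting all items of lower levels and at most $R^{2b}$ items of higher levels,
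$$\|\eta_b\|_1\le R^{-b}\Big(N\sum_{a<b}R^a+R^{2b}R^{-b-1}\Big)\le\frac{3N}R=\frac1{NL}.$$
By subadditivity and (F3),
$$G_{w^C}(\pi)\le f\Big(\sum_{b\in\mathcal B(C)}\xi_b\Big)+1 .$$

Let $\Phi(\xi)$ be the average of the first term over all cores. This function is concave and monotone. It is also invariant under permuting $[n]$ separately in each of the $D$ coordinates. These permutations act transitively on the pairs $(E_b,g)$ with $g\in E_b$. Averaging $\xi$ over them therefore does not decrease $\Phi$, and it makes all entries equal and at most $d^{-D}$.

When all entries equal $d^{-D}$, the vector $\sum_{b\in\mathcal B(C)}\xi_b$ is a tensor product. Its $i$th factor equals $s/d$ on $C^i$ and $1/d$ elsewhere. Consequently
$$\Phi(\xi)\le\Big((d-1)\sqrt{s/d}+s/\sqrt d\Big)^D=(s\theta)^D .$$
So every list, and hence every random list, has average overlap at most $(s\theta)^D+1$ over the curves $w^C$. ∎

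**Theorem 9.** *In the distributional model, even for random lists:*

*(a) there are instances with $m$ genres in which every $\rho$-universal list has $\rho\le(2+o(1))\,m^{-1/4}$;*

*(b) there are instances of length $k$ in which every $\rho$-universal list has $\rho=O((\log k)^{-1/34})$.*

*Proof.* For (a), apply Proposition 8 with $D=1$, $n=m-1$ and $d=\lceil\sqrt n\,\rceil$.

For (b), take $n=50$ and $d=2$. Then $L=1225^D$ and $\theta^{-34}=(49/32)^{17}>1300$. Also
$$\log R^{2L}=O(D\cdot1225^D)=O(1300^D).$$
Given a large $k$, choose the largest $D$ with $R^{2L}\le k$. Then $\log k=O(1300^D)$, and so $\rho=O(\theta^D)=O((\log k)^{-1/34})$. ∎

Theorems 7 and 9(a) together show that the best guarantee for $m$ genres is $\Theta(m^{-1/4})$.

**Remark.** The proof uses finitely many lists and curves. By continuity, Theorem 9 still holds if we require $p$ to have full support and all the $q_i$ to be distinct. The lists in the construction are very long, and Theorem 7 shows that a large loss requires long lists.

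### 5.3 Improved Dependence on the List Length

The greedy order can spend every depth of the list on the same genres. The following consequence is proved in Appendix A.

**Proposition 10.** *For infinitely many $k$, there is an instance and a curve $w$ for which the greedy order has $\mathrm{ALG}/\mathrm{OPT}_w=O\big(\sqrt{\log\log k/\log k}\big)$.*

To do better, we choose a set for each depth that complements the sets chosen for earlier depths. We rescale the depths so that all of them contribute about equally. Assume that $k\ge2$ and that $V:=\max_if(v_i)>0$, and let $L=\lceil\log_2k\rceil+1$.

**Lemma 11.** *In polynomial time we can find numbers $\mu_b>0$ and sets $S_b$ with $|S_b|\le2^b$, for $0\le b<L$, with the following property. Writing $Z_b=\sum_{a<b}\mu_av(S_a)$,*
$$f(Z_{b+1})-f(Z_b)\ge1,\qquad f\big(Z_b+\mu_bv(O)\big)-f(Z_b)\le4\quad\text{whenever }|O|\le2^b.$$

*Proof.* Proceed in order of $b$, so that $f(Z_b)\le4b$ by induction. Let $\Gamma(\mu)$ be the maximum of $f(Z_b+\mu v(O))-f(Z_b)$ over $|O|\le2^b$. This is monotone submodular maximization under a cardinality constraint. The standard greedy algorithm therefore finds a set with gain at least $(1-1/e)\Gamma(\mu)\ge\Gamma(\mu)/2$ [17]. By (F1),
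$$\Gamma(2\mu)\le2\Gamma(\mu),\qquad \sqrt\mu\,V-4b\le\Gamma(\mu)\le2^b\sqrt\mu\,V .$$
Start at $\mu=(2^{b+1}V)^{-2}$, where $\Gamma(\mu)<1$. Double $\mu$ until the set found has gain at least $1$, which takes $O(\log k)$ steps. Take this $\mu$ and this set as $\mu_b$ and $S_b$. The previous attempt failed, so $\Gamma(\mu_b)\le2\Gamma(\mu_b/2)<4$. ∎

The *balanced list* shows the items of $A_1,S_0,A_2,S_1,A_4,S_2,\dots$ in this order. It skips repeats and stops after $k$ items.

**Theorem 12.** *The balanced list is $\Omega((\log k)^{-1/4})$-universal.*

*Proof.* Fix $w$. Let $\Lambda_b$ be the sum of $\lambda_t$ over $3\cdot2^b\le t<6\cdot2^b$. The greedy prefixes are nested, so any prefix of the balanced list with at least $3\cdot2^b$ items contains both $A_{2^b}$ and $S_b$. By (1),
$$\mathrm{ALG}\ge f\Big(\sum_b\Lambda_bv(A_{2^b})\Big),\qquad \mathrm{ALG}\ge f\Big(\sum_b\Lambda_bv(S_b)\Big).\tag{8}$$

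In the optimal list, the terms $t=1,2$ of (1) contribute at most $2\sqrt{w_1}\,V\le2\,\mathrm{ALG}$. For each $b$, split its first $\min\{6\cdot2^b,k\}$ items into six sets of size at most $2^b$. By subadditivity, it suffices to prove that
$$f\Big(\sum_b\Lambda_bv(O_b)\Big)=O(L^{1/4})\,\mathrm{ALG}\qquad\text{whenever }|O_b|\le2^b\text{ for all }b.$$

Put $a_b=\sqrt{\Lambda_b/\mu_b}$. By Lemma 11 and diminishing returns, $f(\sum_{b\in J}\mu_bv(S_b))\ge|J|$ for every set $J$ of indices. With (8), this shows that the $i$th largest $a_b$ is at most $\mathrm{ALG}/i$. Let $I$ consist of the $s=\lceil\sqrt L\,\rceil$ indices with the largest $a_b$. Then
$$\sum_{b\notin I}a_b^2\le\mathrm{ALG}^2/s.\tag{9}$$

**Indices in $I$.** By Lemma 5, (F2) and (8),
$$f\Big(\sum_{b\in I}\Lambda_bv(O_b)\Big)\le2\sum_{b\in I}f\big(\Lambda_bv(A_{2^b})\big)\le2\sqrt s\,\mathrm{ALG}.$$

**Indices outside $I$.** Let $Z=Z_L$ and $\delta_b=\sqrt{Z+\mu_bv(O_b)}-\sqrt Z$. Lemma 11 and diminishing returns give $f(Z)\le4L$ and $\|\delta_b\|_1\le4$. Moreover,
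$$\Lambda_bv(O_b)=2\sqrt Z\,a_b^2\delta_b+a_b^2\delta_b^2 .$$
We bound the sum of the first terms by Cauchy–Schwarz over the genres, and the sum of the second terms by subadditivity. With (9), this gives
$$\begin{aligned}f\Big(\sum_{b\notin I}\Lambda_bv(O_b)\Big)&\le\sqrt{2f(Z)\sum_{b\notin I}a_b^2\|\delta_b\|_1}+\sum_{b\notin I}a_b\|\delta_b\|_1\\&\le\big(\sqrt{32}+4\big)\sqrt{L/s}\;\mathrm{ALG}.\end{aligned}$$
Both groups of indices thus contribute $O(L^{1/4})\,\mathrm{ALG}$. ∎

## 6 Conclusion

The value of knowing a user's attention depends on how items relate to genres. With single-genre items it is worth a constant factor, and one fixed sequence serves every curve and every length. With mixed genres it is worth a factor of $\Theta(m^{1/4})$ in the worst case. Appendix B extends this tight bound to all the power overlap measures of [2], and shows that the Hellinger overlap has the largest exponent among them.

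Two of our bounds are not tight. The best constant for discrete genres lies between $0.678$ and $0.878$. The best exponent of $\log k$ for distributional genres lies between $1/34$ and $1/4$. It would also be useful to know how much of the loss can be recovered by observing a few of the user's sessions.

## Appendix A. Deferred proof from Section 5.3

*Proof of Proposition 10.* We specify the vectors $v_i$ directly. Any finite family of nonnegative vectors can be realized, up to a common scale, using a uniform target and an additional null genre.

Let $L\ge9$ and $n=L^L$. Take disjoint groups $\Omega_0,\dots,\Omega_L$ of $n$ genres each. For each level $b\in[L]$, create two kinds of items:

* Split $\Omega_0$ into $L^b$ equal parts. Each part gives a *shared* item whose vector is $L^b$ on that part and zero elsewhere.
* Split $\Omega_b$ into $L^b$ equal parts. Each part gives a *private* item whose vector is $L^b/4$ on that part and zero elsewhere.

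On their own, these items have values $\sigma_b=nL^{-b/2}$ and $\sigma_b/2$, respectively.

Suppose that no item of level above $b$ has been chosen. Since $\sum_{a<b}L^a\le L^b/8$, every unused shared item of level $b$ has gain at least $(1-8^{-1/2})\sigma_b>\sigma_b/2$. Every unused private item of level $b$ has gain $\sigma_b/2$. Every item of a higher level has gain at most $\sigma_b/3$. So the greedy order proceeds level by level, taking the shared items of each level before the private ones.

Let $t_b$ be the position of the last shared item of level $b$, with $t_0=0$. Set $k=t_L\le4L^L$, and let $w_j=L^{-b}$ for $t_{b-1}<j\le t_b$. In (1), the greedy order gives $L$ to each genre of $\Omega_0$ and at most $1/(4L)$ to every other genre. Hence $\mathrm{ALG}\le\frac32n\sqrt L$.

Placing the private items of each level in the positions of its shared items gives $\mathrm{OPT}_w\ge nL/2$. The ratio is at most $3/\sqrt L$, and $L=\Omega(\log k/\log\log k)$. ∎

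## Appendix B. Power overlap measures

Kleinberg, Ryu and Tardos also consider the overlaps $\sum_gp(g)^{1-\beta}q(g)^\beta$ for $\beta\in(0,1)$, where $q=\sum_jw_jq_{\pi_j}$. Constants in this appendix may depend on $\beta$.

**Theorem 13.** *For each fixed $\beta\in(0,1)$, the best universal guarantee in the distributional model with $m$ genres is $\Theta(m^{-\beta(1-\beta)})$. The unweighted greedy order for this overlap attains it.*

*Proof.* Put $r=1/\beta$, and redefine $v_i=p^{\,r-1}q_i$ and $f(x)=\sum_gx(g)^\beta$. Then (1) holds, and (F1) holds with $f(ax)=a^\beta f(x)$. Lemma 5 and (7) follow as before. The reverse Minkowski inequality and Hölder's inequality replace (F2) and (F3) by
$$f(x)^r+f(y)^r\le f(x+y)^r,\qquad f(x)^r\le m^{r-1}\|x\|_1.\tag{10}$$

**The greedy order.** Let $T=m^{1-\beta}$, and consider an optimal prefix of length $t\ge T$, with vector $y_t$. For each of its items $i\notin A_t$, let $\delta_i=(x_t+v_i)^\beta-x_t^\beta$, and let $\delta=\sum_i\delta_i$. Again $\|\delta_i\|_1\le f(x_t)/t$ and $\|\delta\|_1\le f(x_t)$. The mean value theorem gives
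$$v_i\le r2^{r-1}\big(x_t^{1-\beta}\delta_i+\delta_i^r\big).$$
By distinguishing in each coordinate whether $\delta\le Tx_t^\beta$, we also get
$$x_t^{1-\beta}\delta\le Tx_t+T^{1-r}\delta^r .$$
Hence $y_t\le O(T)\,x_t+e_t$, where $e_t\ge0$ and $\|e_t\|_1=O(T^{1-r})f(x_t)^r$.

By (10), the indices $t\ge T$ contribute at most
$$O\big(T^\beta+(m/T)^{1-\beta}\big)\,\mathrm{ALG}=O\big(m^{\beta(1-\beta)}\big)\,\mathrm{ALG}$$
to $\mathrm{OPT}_w$. By (7), the indices $t<T$ contribute only $O(1+\log T)\,\mathrm{ALG}$.

**All lists.** Use the construction of Proposition 8 with $D=1$, $n=m-1$ and $d=\lceil n^{1-\beta}\rceil$. Increase $R$, and with it $k$, until (10) gives $f(\sum_b\eta_b)\le1$. The informed list still has value at least $s-1$. The same averaging argument bounds the mean value of any list by
$$(d-1)(s/d)^\beta+s\,d^{-\beta}+1=O\big(s\cdot m^{-\beta(1-\beta)}\big).\qquad∎$$
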